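# The Ridge Does the Weighting in Projection Sign Tests

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection sign tests estimate a direction and a ridge covariance matrix from the first $n_1$ of $n$ observations and test along that direction with the rest. The inverse norm weight, derived for a known scatter matrix, is used in both stages. We ask what it contributes in the first stage, and answer for scale mixtures of $p$-variate normal distributions. If $p\ge n_1$ and the ridge tends to zero, it contributes nothing: every positive weight yields exactly the direction that knowledge of the mixing variances would yield. With the recommended ridge $n_1^{-1/2}$, the test has asymptotically, uniformly over all alternatives, the power it has for normal data whose variance is the harmonic mean of the mixing variances. This remains true if the first stage is unweighted. The result needs radial moment conditions, and the leading $n_1-1$ principal components of the correlation matrix must leave a fixed share of the variance unexplained. It needs no sparsity, and $\log p$ may grow as a power of $n$ that depends on the tails. For a fixed ridge, $p$ proportional to $n$ and a well-conditioned correlation matrix, we obtain the local power of a general smooth first-stage weight. The inverse norm weight is then strictly suboptimal unless the data are normal. The optimal weight is $1/t-t/(n_1-1)$, which is again free of the underlying density.

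**Keywords** High-dimensional location test, inverse norm weight, ridge estimator, sample-splitting, spatial sign

**MR(2010) Subject Classification** 62H15

## 1 Introduction

Heavy tails and strong correlation often occur together in high-dimensional data, and a test of location should cope with both. Suppose that $X_1,\dots,X_n$ are independent $p$-vectors symmetric about $\mu$, and consider

$$H_0:\mu=0\ \longleftrightarrow\ H_1:\mu\ne0. \tag{1.1}$$

The projection test of [13] uses the correlation by learning a direction from one part of the sample. [4] made it robust by replacing each observation with a weighted spatial sign $K(\|\Gamma X\|)\Gamma X/\|\Gamma X\|$, where $\Gamma$ standardizes the data. They found that $K(t)=1/t$ is optimal when $\Gamma$ and the direction are known. The same weight is optimal for sum-type sign tests ([6, 7]).

The test used in the numerical work of [4] differs from the one covered by their theory. The theory for an estimated direction assumes sparsity and uses thresholded estimators. The numerical work uses a ridge estimator, which is far from consistent when $p>n$, and the observations that are weighted to form the direction have already been used to fit it. Their norms are therefore in-sample norms, which need not measure their radii. What does the weight accomplish at this stage, and which weight is best?

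Several works bear on this question. Projection off the span of the residuals underlies the maximal data piling direction [1], and its power for normal data has been studied in [14, 15]. The closest result that we know is due to [10]. Their error bounds for the maximum margin classifier depend on the sum of the inverse squared norms of the noise vectors. In the weak-signal regime these bounds hold up to constants and require nearly orthogonal observations, which rules out a pervasive factor. [5] found first-order limits of quadratic forms in the inverse sample covariance matrix of elliptical data with $p<n$. Recently, [8] derived the local power of a regularized Hotelling test based on the spatial median. They need no upper radial moment, but take $p$ proportional to $n$, a fixed ridge, finitely many spikes and radii bounded away from zero. None of these works determines the effect of an in-sample weight.

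In this paper, we show for normal scale mixtures that a small ridge performs the optimal weighting by itself. At ridge zero this is an exact finite-sample statement. We then find the power of the test as implemented in [4], uniformly over all alternatives, under moment conditions and one condition on the trace of the correlation matrix. The dimension may grow exponentially in a power of $n$. This bears on the closing question of [4], about scale-invariant tests in ultra-high dimension without sparsity. When the ridge is fixed and $p$ is proportional to $n$, the first-stage weight does matter, and we find the optimal one for well-conditioned correlation matrices.

Section 2 treats the small ridge and Section 3 the fixed ridge. Section 4 gives numerical comparisons and Section 5 some remarks. All proofs are in the Appendix.

## 2 Projection Tests with a Small Ridge

We assume throughout that

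$$X_i=\mu+R_i\Sigma^{1/2}Z_i,\qquad Z_i\sim N(0,I_p), \tag{2.1}$$

where $\Sigma$ is positive definite and the radii $R_i>0$ are i.i.d. copies of a variable $R$, independent of the $Z_i$. The law of $R$ does not depend on $n$. This covers all the elliptical examples of [4].

### 2.1 The Estimated Direction

Split the sample into parts of sizes $n_1$ and $n_2$, with $n_1/n$ tending to a limit in $(0,1)$, and put $m=n_1-1$. Let $S$ be the sample covariance matrix of the first part, with divisor $m$. Set

$$\widehat\Sigma=S+\lambda D,\qquad D=\operatorname{diag}(S),\qquad t_i^2=X_i^\top\widehat\Sigma^{-1}X_i .$$

Given weight functions $K_1$ and $K_2$ for the two stages, define

$$\hat a=\widehat\Sigma^{-1}\sum_{i\le n_1}\frac{K_1(t_i)}{t_i}X_i\Big/\sum_{i\le n_1}\frac{K_1(t_i)}{t_i},\qquad W_j=\frac{K_2(t_j)}{t_j}\,\hat a^\top X_j\quad(j>n_1).$$

The test is the two-sided level-$\alpha$ $t$-test applied to the $W_j$. With $K_1=K_2$ this is the test (2.2) of [4], who recommend $\lambda=n_1^{-1/2}$.

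Write $\beta_{r,s}(\mu)$ for the power when $K_1(t)=t^{1-2r}$ and $K_2(t)=t^{1-2s}$, with $r,s\in[0,1]$. The choices $r=s=1$, $1/2$ and $0$ give the weighted sign (WSP), sign (SP) and moment-based (MP) projection tests.

If the radii were known, one would estimate $\mu$ by

$$\widetilde X=\zeta^{-1}\sum_{i\le n_1}R_i^{-2}X_i,\qquad \zeta=\sum_{i\le n_1}R_i^{-2}.$$

**Theorem 2.1** *Let $p\ge n_1$, and let $P_D=\lim_{\lambda\downarrow0}\lambda(S+\lambda D)^{-1}$.*

*(i) For every positive $K_1$, $\lambda\hat a\to P_D\widetilde X$ as $\lambda\downarrow0$.*

*(ii) Given the radii, $\widetilde X\sim N(\mu,\Sigma/\zeta)$ is independent of $S$, and the range of $S$ is distributed as the span of $m$ independent $N(0,\Sigma)$ vectors.*

*If $D$ is replaced by a nonrandom positive definite matrix, the limiting direction therefore has, given the radii, exactly the law that it has for a sample from $N(\mu,(n_1/\zeta)\Sigma)$.*

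The reason is that two weighted means differ by a combination of residuals, and $P_D$ annihilates the residuals. Even the direction of the MP test, which uses no signs or norms, is thus optimally weighted.

### 2.2 Power of the Test

The test is invariant under rescaling of the coordinates. From now on we therefore take $\Sigma$ to be a correlation matrix, with eigenvalues $\ell_1\ge\dots\ge\ell_p$.

**Assumption 1** $ER^2<\infty$, $ER^{-8}<\infty$, and $(\log p)\max_{i\le n}R_i^2=o_P(n)$.

**Assumption 2** $\sum_{j>m}\ell_j\ge c_0p$ for a constant $c_0>0$.

For the multivariate $t_\nu$ distribution with $\nu>2$, Assumption 1 holds if $\log p=o(n^{1-2/\nu})$. For a finite normal mixture it holds if $\log p=o(n)$. Assumption 2 forces $p>m$. It allows a growing number of pervasive factors and arbitrarily small eigenvalues. When $p\ge2m$, it holds for compound symmetry and autoregressive structures with a fixed parameter in $(0,1)$.

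Let $\psi(x)=\Phi(x-z_{\alpha/2})+\Phi(-x-z_{\alpha/2})$, where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile, and let

$$e_s=\frac{(ER^{-2s})^2}{ER^{2-4s}}.$$

Thus $e_0=1/ER^2$, $e_{1/2}=(ER^{-1})^2$, and $e_s\le e_1=ER^{-2}$. Let $Y_0,\dots,Y_m$ be independent $N(0,\Sigma)$ vectors, and let $P$ be the orthogonal projector onto the complement of the span of $Y_1,\dots,Y_m$. Define

$$\beta_s^*(\mu)=E\,\psi\Big(\sqrt{n_2e_s}\,\frac{\mu^\top a^*}{\sqrt{a^{*\top}\Sigma a^*}}\Big),\qquad a^*=P\Big(\mu+\frac{Y_0}{\sqrt{n_1e_1}}\Big).$$

**Theorem 2.2** *Suppose that Assumptions 1 and 2 hold and $0<\lambda=O(\sqrt p/n)$. Then, for all $r,s\in[0,1]$,*

$$\sup_{\mu\in\mathbb R^p}|\beta_{r,s}(\mu)-\beta_s^*(\mu)|\to0.$$

Since $p>m$, the choice $\lambda=n_1^{-1/2}$ is always covered. Taking $\mu=0$ shows that the size tends to $\alpha$.

The approximation $\beta_s^*$ involves neither $r$ nor $\lambda$. The second fact explains the insensitivity to the ridge seen in Figure 3 of [4]. Moreover, $\beta_1^*$ depends on the law of $R$ only through $ER^{-2}$. Applying the theorem also with a constant radius gives the following conclusion: *the WSP test has asymptotically the power that it has for $N(\mu,\Sigma/ER^{-2})$ data, and so does its version with an unweighted first stage.*

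### 2.3 Asymptotic Power Comparison

**Corollary 2.3** *Under the conditions of Theorem 2.2, the following hold uniformly in $\mu$.*

*(i) If $p=o(n^2)$ or $\ell_1=O(1)$, then*
$$\beta_{r,s}(\mu)=E\,\psi\big(\sqrt{n_1n_2e_1e_s}\;\mu^\top P\mu/\|P\Sigma P\|_F\big)+o(1).$$

*(ii) If $\ell_1=O(1)$ and $p/n\to\infty$, then*
$$\beta_{r,s}(\mu)=\psi\big(\sqrt{n_1n_2e_1e_s}\;\|\mu\|^2/\|\Sigma\|_F\big)+o(1).$$

In (ii) the argument of $\psi$ is linear in $n$, as is usual for split tests in high dimension ([11]). The ratios of sample sizes needed for equal power are therefore

$$\mathrm{ARE}(\mathrm{WSP},\mathrm{MP})=\sqrt{ER^2\,ER^{-2}},\qquad \mathrm{ARE}(\mathrm{WSP},\mathrm{SP})=\sqrt{ER^{-2}}\big/ER^{-1}.$$

These are the square roots of the large-$p$ values derived in [4] for a known direction. For the $t_3$ distribution, the efficiency relative to the MP test is $\sqrt3$ rather than $3$.

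## 3 Extension to a Fixed Ridge

### 3.1 Power for a General Weight

We now let $\lambda>0$ be fixed and $p/n$ tend to a limit in $(0,\infty)$, so that $p<n_1$ is allowed. Write the first-stage weight as $K_1(t)=t\,b(t^2/m)$.

**Assumption 3** The eigenvalues of $\Sigma$ are bounded away from zero and infinity. The function $b$ is continuously differentiable on $(0,\infty)$ and positive on $(0,1)$, and $|b(h)|+h|b'(h)|\le C/h$ on $(0,2]$.

For $c>0$, define

$$h=\frac{cR^2}{1+cR^2},\qquad w=(1-h)\Big\{b(h)+\frac{E[h\,b(h)]}{E(1-h)}\Big\},\qquad f_b(c)=\frac{(Ew)^2}{E(w^2R^2)}. \tag{3.1}$$

**Theorem 3.1** *In this regime, suppose that Assumptions 1 and 3 hold, $K_2(t)=t^{1-2s}$ with $s\in[0,1]$, and $\mu^\top\Sigma^{-1}\mu=O(n^{-1/2})$. Then $\hat c=\operatorname{tr}(\Sigma\widehat\Sigma^{-1})/m$ is bounded away from zero and infinity in probability, and the power equals*

$$E\,\psi\Bigg(\sqrt{n_1n_2\,f_b(\hat c)\,e_s}\;\frac{\mu^\top\widehat\Sigma^{-1}\mu}{\sqrt{\operatorname{tr}\{(\Sigma\widehat\Sigma^{-1})^2\}}}\Bigg)+o(1).$$

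The weight that acts on an observation is thus $w$ rather than $b$. The factor $1-h$ arises because the observation was used to fit $\widehat\Sigma$. The added constant arises from centering $S$.

### 3.2 Optimal Weight Function

**Corollary 3.2** *Under the conditions of Theorem 3.1, the following hold for every $c>0$.*

*(i) $f_b(c)\le e_1$, with equality if and only if $b(h)$ is almost surely proportional to $1/h-1$. The asymptotic power is therefore maximized by*
$$K_1(t)=\frac1t-\frac{t}{n_1-1}.$$

*(ii) If $R$ is not constant, then $K_1(t)=1/t$ has $f_b(c)<e_1$. Its asymptotic power is strictly smaller whenever $\sqrt n\,\mu^\top\Sigma^{-1}\mu$ is bounded away from zero.*

*(iii) For $K_1(t)=t$, $w$ is proportional to $1/(1+cR^2)$, and $f_b(c)$ is nondecreasing in $c$, from $1/ER^2$ at $c=0$ to $ER^{-2}$ at $c=\infty$.*

The optimal weight does not depend on the radial law, on $\Sigma$, on $p$ or on $\lambda$. It has a simple interpretation: $h/(1-h)$ is, to first order, the squared norm that the observation would have if it had been left out of the fit. Part (iii) describes the transition from an unweighted direction to the behavior found in Section 2.

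## 4 Numerical Studies

We report no new simulations, but the tables of [4] allow a rough check of Section 2. We take the dense case of their Table 1 with $(n,p)=(200,1440)$ and convert each power to a shift by inverting $\psi$.

Corollary 2.3 predicts that the shift of WSP is $\sqrt{e_1/e_s}$ times that of a competitor. If the competitor also lost efficiency in the first stage, as it does in the second, the ratio would be $e_1/e_s$. The mixture below has $R=1$ with probability $0.2$ and $R=10$ otherwise.

| Distribution | Competitor | Powers (%) | Observed ratio | $\sqrt{e_1/e_s}$ | $e_1/e_s$ |
|---|---|---|---|---|---|
| $t_3$ | SP | 97.8, 95.7 | 1.08 | 1.09 | 1.18 |
| $t_3$ | MP | 97.8, 72.6 | 1.55 | 1.73 | 3.00 |
| Mixture | SP | 94.0, 66.5 | 1.47 | 1.63 | 2.65 |
| Mixture | MP | 94.0, 16.5 | 3.59 | 4.08 | 16.7 |

Table 1 Ratios of shifts implied by the simulations in [4]

Table 2 evaluates (3.1) for the same mixture.

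| $K_1(t)$ | $c=0.01$ | $c=0.1$ | $c=1$ |
|---|---|---|---|
| $t$ | 0.09 | 0.38 | 0.97 |
| $1/t$ | 0.98 | 0.85 | 0.98 |
| $1/t-t/m$ | 1 | 1 | 1 |

Table 2 First-stage efficiency $f_b(c)/e_1$

## 5 Concluding Remarks

With a small ridge and $p>n_1$, the advantage of the weighted sign projection test comes entirely from its second stage. With a fixed ridge, the first stage calls for a different weight from the second. Our comparisons are among split ridge tests, and we do not claim optimality among all tests. We have not treated ridges between the two regimes, elliptical laws that are not normal mixtures, or the two-sample problem.

## Appendix

This appendix contains two lemmas and the proofs of the results above. Positive constants $C$ and $c_1$ may change from line to line. For positive definite matrices, $A=(1+o_P(1))B$ means $\|B^{-1/2}AB^{-1/2}-I\|=o_P(1)$. This relation is preserved by inversion and by adding the same positive semidefinite matrix to both sides.

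We use three standard facts. Here $B\succeq0$, $z$ is a standard normal vector, and $\mathbf z$ is a standard normal matrix with $k$ rows.

* **(F1)** $\Pr\{|z^\top Bz-\operatorname{tr}B|>2\|B\|_F\sqrt t+2\|B\|t\}\le2\exp(-t)$ ([12]).
* **(F2)** With probability at least $1-2\exp(-t^2/2)$, the square roots of all $k$ eigenvalues of $\mathbf zB\mathbf z^\top$ lie within $(\sqrt k+1+t)\|B\|^{1/2}$ of $\sqrt{\operatorname{tr}B}$. This is the inequality of [9] combined with Gaussian concentration.
* **(F3)** For fixed $v$, $\Pr\{(v+z)^\top B(v+z)\le t\}\le\Pr\{z^\top Bz\le t\}$ ([2]). By Chernoff's bound, the right side is at most $2\sqrt{t/\operatorname{tr}B}$.

Put $\theta=\Sigma^{-1/2}\mu$, $x_i=\Sigma^{-1/2}X_i=\theta+R_iZ_i$ and

$$A=m\lambda\Sigma^{-1/2}D\Sigma^{-1/2},\qquad \Omega=\Big\{A+\sum_{i\le n_1}(x_i-\bar x)(x_i-\bar x)^\top\Big\}^{-1},\qquad h_i=x_i^\top\Omega x_i=t_i^2/m .$$

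Assumption 1 gives $\max_iR_i^{-2}=o_P(n^{1/4})$.

**Proof of Theorem 2.1** We have $P_D=D^{-1/2}P'D^{-1/2}$, where $P'$ projects onto the complement of $D^{-1/2}\operatorname{range}(S)$. So $P_D$ depends on $S$ only through its range and $D$, and it annihilates that range. The vector $\widehat\Sigma\hat a$ stays in the convex hull of the first subsample, and it differs from $\widetilde X$ by an element of $\operatorname{range}(S)$. This proves (i).

Let $\mathbf R=\operatorname{diag}(R_1,\dots,R_{n_1})$ and $J=I-\mathbf 1\mathbf 1^\top/n_1$. The matrix $\mathbf RJ\mathbf R$ has the unit null vector $o_0=\zeta^{-1/2}(R_i^{-1})_i$. Complete it by orthonormal eigenvectors $o_1,\dots,o_m$ with eigenvalues $\rho_k>0$. The vectors $z_k=\sum_io_{ki}Z_i$, $0\le k\le m$, are independent standard normal vectors, independent of the radii. They satisfy

$$\tilde x:=\Sigma^{-1/2}\widetilde X=\theta+\zeta^{-1/2}z_0,\qquad \sum_i(x_i-\bar x)(x_i-\bar x)^\top=\sum_{k=1}^m\rho_kz_kz_k^\top. \tag{A.1}$$

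This proves (ii) and the last assertion. □

By interlacing, the $\rho_k$ lie between $\min R_i^2$ and $\max R_i^2$. Their average $\bar\rho$ equals $n_1^{-1}\sum_{i\le n_1} R_i^2$.

The first lemma deals with the second stage.

**Lemma A.1** *Let $B\succeq0$, $a$ and $\theta$ be nonrandom, with $\operatorname{tr}B=1$, $\tau=\|B\|\to0$ and $\|a\|=1$. Put $\delta=a^\top\theta$ and $L=\theta^\top B\theta$, and suppose that $L+n\tau L=o(1+n\delta^2)$. Let $W=a^\top x/(x^\top Bx)^s$, where $x=\theta+Rz$ and $s\in[0,1]$. Under Assumption 1, the $t$-test on $n_2$ copies of $W$ rejects with probability $\psi(\sqrt{n_2e_s}\,\delta)+o(1)$.*

*Proof* Let $Q=x^\top Bx$, and let $E_z$ denote expectation given $R$. Diagonalizing $B$ and using the concavity of the logarithm twice gives, for $y>0$,

$$E_z\exp(-yQ)\le(1+2\tau yR^2)^{-1/(2\tau)}\exp\Big(\frac{-yL}{1+2\tau yR^2}\Big)\le\{1+2\tau y(L+R^2)\}^{-1/(2\tau)}.$$

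The right side is the Laplace transform of $(L+R^2)\tau\chi^2_{1/\tau}$. Integrate against $y^{k-1}dy$ for an upper bound, and use Jensen's inequality for a lower bound. For fixed $k\ge0$ we obtain

$$E_zQ^{-k}=(1+o(1))(L+R^2)^{-k},\quad\text{uniformly in }\theta\text{ and }R. \tag{A.2}$$

Gaussian integration by parts gives

$$E_zW=\delta E_zQ^{-s}-2sR^2E_z(Q^{-s-1}a^\top Bx).$$

We claim that the last term is at most $C\sqrt{\tau L}\,(L+R^2)^{-s}$ in absolute value. If $R^2\le L$, this follows from $|a^\top Bx|\le\sqrt{\tau Q}$ and (A.2). If $R^2>L$, replace $\theta$ by $t\theta$ with $0\le t\le1$. The expectation $E_z(Q^{-s-1}a^\top Bx)$ vanishes at $t=0$. By the Cauchy–Schwarz inequality, its derivative in $t$ is at most $5\sqrt{\tau L}\,E_zQ^{-s-1}\le C\sqrt{\tau L}\,R^{-2s-2}$ in absolute value. The claim follows. Hence

$$EW=\{(1+o(1))\delta+O(\sqrt{\tau L})\}E(L+R^2)^{-s},\qquad (E_zW^4)^{1/2}\le C(\delta^2+R^2)(L+R^2)^{-2s}. \tag{A.3}$$

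By passing to subsequences, it suffices to treat two cases.

If $n\delta^2$ is bounded, then $L\to0$ and $n\tau L\to0$. So $\sqrt{n_2}EW=\sqrt{n_2}\,\delta ER^{-2s}+o(1)$, and $W$ converges in law to $R^{1-2s}g$ with $g\sim N(0,1)$ independent of $R$. The variables $W^2$ are uniformly integrable by (A.3) and dominated convergence. The Lindeberg theorem and the law of large numbers give the result.

If $n\delta^2\to\infty$, then $\tau L=o(\delta^2)$. Now (A.3) gives $|EW|\ge c_1|\delta|(1+L)^{-s}$ and $EW^2\le C(1+\delta^2)(1+L)^{-2s}$. Hence $n(EW)^2/EW^2\to\infty$, and the power tends to one by the Chebyshev and Markov inequalities. □

Let $\mathbf z$ have the rows $z_1^\top,\dots,z_m^\top$, and put

$$M=\mathbf z\Sigma\mathbf z^\top,\qquad F=\Sigma\mathbf z^\top M^{-1},\qquad \Pi=\Sigma-\Sigma\mathbf z^\top M^{-1}\mathbf z\Sigma .$$

Taking $Y_k=\Sigma^{1/2}z_k$, we have $\Pi=\Sigma^{1/2}P\Sigma^{1/2}$. The next proof splits the spectrum into a head and a tail, as in [3].

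**Lemma A.2** *Under Assumption 2, $\operatorname{tr}\Pi\ge c_0p$ and $\phi:=\|\Pi\|_F\ge c_0\sqrt p$. For any nonrandom $u$, with probability tending to one,*

$$M\succeq c_1pI,\qquad \|\Pi\|\le Cp/m,\qquad \|F\|^2\le C/m,\qquad \|F^\top u\|^2\le C\,\frac{\log n}{p}\,u^\top\Pi u .$$

*Proof* Since $\Sigma-\Pi$ has rank $m$, the eigenvalues of $\Pi$ dominate $\ell_{m+1},\ell_{m+2},\dots$. This gives the first two bounds.

Let $\Sigma'\preceq\Sigma$ be obtained by capping the eigenvalues at $\ell_{m+1}\le p/m$. Then

$$\sqrt{\operatorname{tr}\Sigma'}-\sqrt{m\ell_{m+1}}\ge c_0\sqrt p/2 .$$

So (F2) with $t=c_0\sqrt m/8$ gives $M\succeq c_1pI$.

Next, write $v=v_1+v_2$, where $v_1$ lies in the span of the first $\lceil m/4\rceil$ eigenvectors of $\Sigma$ and $v_2$ is orthogonal to them. The remaining eigenvalues are at most $4p/m$, so $\|v_2\|^2\le(4p/m)v^\top\Sigma^{-1}v$. By (F2), outside an event of probability $C\exp(-c_1m)$, we have $\|\mathbf zv_1\|\ge\sqrt m\|v_1\|/4$ and $\|\mathbf zv_2\|^2\le Cp\,v^\top\Sigma^{-1}v$ for all $v$. Therefore

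$$\|v\|^2\le(C/m)\big(\|\mathbf zv\|^2+p\,v^\top\Sigma^{-1}v\big)\quad\text{for all }v. \tag{A.4}$$

For $v=\Pi y$ we have $\mathbf zv=0$ and $v^\top\Sigma^{-1}v=y^\top\Pi y$, so (A.4) bounds $\|\Pi\|$. For $v=Fy$ we have $\mathbf zv=y$ and $v^\top\Sigma^{-1}v=y^\top M^{-1}y$, so (A.4) bounds $\|F\|$.

Let $\Pi_k$ be defined as $\Pi$ without the $k$th row. The same argument and a union bound give $\max_k\|\Pi_k\|\le Cp/m$. Put $q_k=z_k^\top\Pi_kz_k=1/(M^{-1})_{kk}\ge c_1p$. The $k$th column of $F$ is $\Pi_kz_k/q_k$, and $\Pi=\Pi_k-\Pi_kz_kz_k^\top\Pi_k/q_k$. As $z_k$ is independent of $\Pi_k$, with probability tending to one,

$$(u^\top\Pi_kz_k)^2\le4\log n\,\|\Pi_ku\|^2\le C(p\log n/m)\,u^\top\Pi_ku\quad\text{for all }k.$$

It follows that $u^\top\Pi_ku\le2u^\top\Pi u$ for large $n$. Dividing the last display by $q_k^2$ and summing over $k$ completes the proof. □

**Proof of Theorem 2.2** Fix an arbitrary sequence $\mu=\mu_n$. Put

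$$u=\sqrt{n_1}\,\theta,\qquad \nu=u^\top\Pi u/\phi,\qquad \eta=m\lambda\bar\rho,\qquad \Lambda=\operatorname{diag}(\rho_k).$$

Then $\eta=O_P(\sqrt p)=O_P(\phi)$. The proof has four steps.

*Step 1: the fitted matrix.* By (A.1), each $mD_{jj}$ is, given the radii, a sum of independent $\chi_1^2$ variables with coefficients $\rho_k$. Assumption 1, (F1) and a union bound give $\max_j|D_{jj}/\bar\rho-1|=o_P(1)$. Hence $A=(1+o_P(1))\eta\Sigma^{-1}$, and

$$G:=\eta\Omega=(1+o_P(1))G^*,\qquad G^*=(\Sigma^{-1}+\eta^{-1}\mathbf z^\top\Lambda\mathbf z)^{-1}. \tag{A.5}$$

With $\Xi=\eta\Lambda^{-1}$, the Woodbury formula gives

$$\Delta:=G^*-\Pi=\Sigma\mathbf z^\top\{M^{-1}-(M+\Xi)^{-1}\}\mathbf z\Sigma,\qquad \mathbf zG^*=\Xi(M+\Xi)^{-1}\mathbf z\Sigma .$$

Apply the inequalities $x/(1+x)^2\le x/(1+x)\le x$ to the matrix $M^{-1/2}\Xi M^{-1/2}$. This yields

$$\eta^{-1}G^*\mathbf z^\top\Lambda\mathbf zG^*\preceq\Delta\preceq F\Xi F^\top. \tag{A.6}$$

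Now $\|\Xi\|=o_P(n^{1/4}\sqrt p)$, $p>m$, and $\Delta$ has rank at most $m$. So Lemma A.2 gives

$$\|\Delta\|_F=o_P(\phi),\qquad u^\top\Delta u=o_P(1)\,\phi\nu. \tag{A.7}$$

Combining (A.5) and (A.7), we obtain

$$\|G-\Pi\|_F=o_P(\phi),\qquad u^\top Gu=(1+o_P(1))\phi\nu,\qquad \|(G-\Pi)u\|=o_P(1)\,\phi\sqrt\nu. \tag{A.8}$$

Lemma A.2 also gives $\|G\|/\operatorname{tr}G=o_P(1)$.

*Step 2: the weights.* With probability tending to one, $\Omega^{-1}\preceq2\eta\Sigma^{-1}+\sum_{j\le n_1}x_jx_j^\top$. On this event, the Sherman–Morrison formula gives

$$h_i\ge\frac{g_i}{1+g_i},\qquad g_i=\frac{x_i^\top\Pi^{(i)}x_i}{2\eta},$$

where $\Pi^{(i)}$ is defined as $\Pi$ with the rows $x_j^\top$, $j\ne i$.

Given the radii, $\Pi^{(i)}$ is independent of $x_i$, and its eigenvalues dominate $\ell_{m+1},\ell_{m+2},\dots$. By (F3) and (F1), $x_i^\top\Pi^{(i)}x_i\ge c_0pR_i^2/2$ for all $i\le n_1$, outside an event of probability $Cn\exp(-c_1m)$. Thus $\min g_i\to\infty$ in probability, and $\min h_i\ge1/2$ with probability tending to one.

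Since $\|\Omega^{1/2}(x_i-\bar x)\|\le1$, we also have $|\sqrt{h_i}-\sqrt{h_j}|\le2$. Hence the normalized weights $\omega_i=h_i^{-r}/\sum_jh_j^{-r}$ are at most $C/n$ with probability tending to one. The oracle weights $R_i^{-2}/\zeta$ have sum of squares $O_P(1/n)$. The singular value decomposition of $J\mathbf R$ therefore gives

$$\xi:=\sqrt{n_1}\Big(\sum_i\omega_ix_i-\tilde x\Big)=\mathbf z^\top\Lambda^{1/2}\gamma,\qquad\|\gamma\|=O_P(1).$$

By (A.6) and (A.7),

$$|u^\top G^*\xi|\le\|\gamma\|\sqrt{\eta\,u^\top\Delta u}=o_P(1)\,\phi\sqrt\nu,\qquad \|G^*\xi\|\le\|\gamma\|\sqrt{\eta\|\Delta\|}=o_P(\phi).$$

Moreover, $\xi^\top G^*\xi\le\eta\|\gamma\|^2=O_P(\phi)$. By (A.5) and the Cauchy–Schwarz inequality, the same two orders therefore hold with $G$ in place of $G^*$.

*Step 3: the direction.* Up to a common positive factor, $W_j=y^\top x_j/(x_j^\top Gx_j)^s$, where

$$y=G\big(u+\sqrt{n_1/\zeta}\,z_0+\xi\big).$$

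Put $y^*=\Pi(u+e_1^{-1/2}z_0)=\sqrt{n_1}\,\Sigma^{1/2}a^*$. The vector $z_0$ is independent of $(G,\Pi,\zeta)$, and $\zeta/n_1\to e_1$. So (A.8) and Step 2 give

$$u^\top(y-y^*)=o_P(1)\,\phi(\nu+\sqrt\nu),\qquad \|y-y^*\|=o_P(1)\,\phi(1+\sqrt\nu). \tag{A.9}$$

In addition,

$$u^\top y^*=\phi\nu+O_P(1)\,\phi\sqrt\nu,\qquad \|y^*\|=O_P(1)\,\phi(1+\sqrt\nu),\qquad \phi/\|y^*\|=O_P(1), \tag{A.10}$$

where the last bound follows from (F3).

Let $\delta=\theta^\top y/\|y\|$ and $\delta^*=\theta^\top y^*/\|y^*\|$. By (A.9) and (A.10), $\sqrt n(\delta-\delta^*)=o_P(1)$ on $\{\nu\le\nu_0\}$ for each fixed $\nu_0$. The same displays give

$$\nu=O_P(1)(1+n\delta^2),\qquad \nu=O_P(1)(1+n\delta^{*2}),$$

so both shifts are large when $\nu$ is large. Letting $\nu_0\to\infty$, we conclude that

$$\psi(\sqrt{n_2e_s}\,\delta)-\psi(\sqrt{n_2e_s}\,\delta^*)=o_P(1).$$

*Step 4: the second stage.* Condition on the first subsample, and take $B=G/\operatorname{tr}G$ and $a=y/\|y\|$. Then $\tau=o_P(1)$, and $nL=O_P(1)\,\nu\phi/\operatorname{tr}G=O_P(1)\,\nu$ by (A.8). Hence the conditions of Lemma A.1 hold in probability. The conditional power is $\psi(\sqrt{n_2e_s}\,\delta)+o_P(1)$, and taking expectations finishes the proof. □

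**Proof of Corollary 2.3** In case (i), Lemma A.2 and $\Pi\preceq\Sigma$ give $\|\Pi\|=o_P(\phi)$. On $\{\nu\le\nu_0\}$ we then have $u^\top y^*=\phi\nu+o_P(\phi)$ and $\|y^*\|=e_1^{-1/2}\phi(1+o_P(1))$. For large $\nu$, both expressions for the power are near one. It remains to note that $\phi\nu=n_1\mu^\top P\mu$ and $\phi=\|P\Sigma P\|_F$.

In case (ii), $\|\Sigma-\Pi\|_F\le\ell_1\sqrt m=o(\sqrt p)$. Also,

$$\mu^\top(I-P)\mu\le\|M^{-1}\|\,\|\mathbf z\Sigma^{1/2}\mu\|^2=O_P(m/p)\|\mu\|^2.$$

Substituting these in (i) gives the result. □

**Proof of Theorem 3.1** Let $\mathcal E$ have the rows $\varepsilon_i^\top=R_iZ_i^\top$, $i\le n_1$. Define $A^0$ as $A$, but with $mD$ replaced by $\operatorname{diag}(\Sigma^{1/2}\mathcal E^\top\mathcal E\Sigma^{1/2})$, and let $A^*=m\lambda(ER^2)\Sigma^{-1}$. By (F1) and a union bound,

$$A=(1+O_P(\log n/n))A^0,\qquad A^0=(1+o_P(1))A^*.$$

All eigenvalues of $A^*$ are of order $n$. Put

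$$\Omega^0=(A^0+\mathcal E^\top\mathcal E)^{-1},\qquad H=\mathcal E\Omega^0\mathcal E^\top,\qquad \Omega^1=(A^0+\mathcal E^\top J\mathcal E)^{-1}.$$

Then

$$\Omega=(1+O_P(\log n/n))\Omega^1,\qquad \Omega^1=\Omega^0+\frac{\Omega^0\mathcal E^\top\mathbf 1\mathbf 1^\top\mathcal E\Omega^0}{\mathbf 1^\top(I-H)\mathbf 1}. \tag{A.11}$$

The matrices $\Omega$, $\Omega^0$ and $\Omega^1$ have norm $O_P(1/n)$, and $0\preceq H\preceq I$. Since $\operatorname{tr}\Omega\ge p^2/\operatorname{tr}\Omega^{-1}$ and $\operatorname{tr}\Omega^{-1}=O_P(np)$, the quantity $\hat c=\operatorname{tr}\Omega$ is of exact order one. Hence $\|\Omega\|_F^2$ is of exact order $1/n$. In what follows, $h$ and $w$ are as in (3.1) with $c=\hat c$, and $E$ averages over $R$ only.

*Step 1: leaving one out.* Let $\Omega_i^0$ be $\Omega^0$ with the term $\varepsilon_i\varepsilon_i^\top$ removed and $A^0$ kept. Let $\Omega_i^*$ be the same matrix with $A^*$ in place of $A^0$, so that it is independent of $Z_i$.

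Uniformly in $i$, $\|\Omega_i^0-\Omega_i^*\|=o_P(1/n)$. Also, $\Omega_i^*-\Omega$ is the sum of a matrix of norm $o_P(1/n)$ and a matrix of rank at most two and norm $O_P(1/n)$. So (F1), together with $\max_i\|Z_i\|^2=O_P(n)$, gives

$$Z_i^\top\Omega_i^0Z_i=\hat c+o_P(1),\qquad \|\Omega_i^0Z_i\|^2=(1+o_P(1))\|\Omega\|_F^2,$$

uniformly in $i$. Writing $h_i^0=H_{ii}$, we deduce from the Sherman–Morrison formula that, uniformly in $i$,

$$\frac{h_i^0}{1-h_i^0}=(1+o_P(1))\hat cR_i^2,\qquad \|\Omega^0\varepsilon_i\|^2=(1+o_P(1))(1-h_i^0)^2R_i^2\|\Omega\|_F^2. \tag{A.12}$$

Put

$$b_i^0=b(h_i^0),\qquad \kappa^0=\frac{\sum_ih_i^0b_i^0}{\sum_i(1-h_i^0)},\qquad v=b^0+\kappa^0\mathbf 1 .$$

Then $\|b^0\|_\infty$ and $\|v\|_\infty$ are $o_P(n^{1/4})$, and $\|b^0\|=O_P(\sqrt n)$. We apply the law of large numbers uniformly for $c$ in compact subsets of $(0,\infty)$. This is justified because the summands and their derivatives in $c$ are bounded by $C(1+R^{-2})$. As $Ew=Eb(h)$, we get

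$$n_1^{-1}\sum_ib_i^0=Ew+o_P(1),\qquad n_1^{-1}\sum_iv_i^2(1-h_i^0)^2R_i^2=E(w^2R^2)+o_P(1). \tag{A.13}$$

*Step 2: sign changes.* The quantities $\Omega^0$, $h_i^0$, $b^0$ and $v$ are unchanged when any $\varepsilon_i$ is replaced by $-\varepsilon_i$. Condition on the unordered pairs $\{\varepsilon_i,-\varepsilon_i\}$, so that the signs are independent and uniform.

Let $N$ be $H$ or $\mathcal E(\Omega^0)^2\mathcal E^\top$, and let $v',v''$ be sign-invariant vectors. The off-diagonal part of $v'^\top Nv''$ has conditional mean zero and variance at most $2\|v'\|_\infty^2\|v''\|_\infty^2\|N\|_F^2$. The two Frobenius norms are $O(\sqrt n)$ and $O_P(n^{-1/2})$, respectively. Hence $\mathbf 1^\top(I-H)\mathbf 1$ is of exact order $n$, and by (A.12) and (A.13),

$$\frac{\mathbf 1^\top Hb^0}{\mathbf 1^\top(I-H)\mathbf 1}=\kappa^0+o_P(n^{-1/4}),\qquad \|\Omega^0\mathcal E^\top v\|^2=n_1\|\Omega\|_F^2E(w^2R^2)+o_P(1). \tag{A.14}$$

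Similarly, $\theta^\top\Omega^0\mathcal E^\top v$ has conditional mean zero and variance at most $\|v\|_\infty^2\,\theta^\top\Omega^0\theta=o_P(1/n)$. Hoeffding's inequality gives $\|H\mathbf 1\|_\infty=O_P(\sqrt{\log n})$.

*Step 3: the actual weights.* By (A.11), $\|\mathcal E\Omega^1\mathcal E^\top\|=O_P(1)$ and

$$x_i^\top\Omega^1x_i=h_i^0+\frac{(H\mathbf 1)_i^2}{\mathbf 1^\top(I-H)\mathbf 1}+2\theta^\top\Omega^1\varepsilon_i+\theta^\top\Omega^1\theta .$$

Here $\theta^\top\Omega^1\theta$ and $\|\mathcal E\Omega^1\theta\|^2$ are $O_P(n^{-3/2})$. Therefore

$$\sum_i(h_i-h_i^0)^2=O_P(\log^2n/n).$$

Since $\max_i1/h_i^0=o_P(n^{1/4})$, Assumption 3 shows that the vector $\mathbf b=(b(h_i))_i$ satisfies $\|\mathbf b-b^0\|=o_P(\log n)$.

Now $\|\Omega^1\mathcal E^\top\|$ and $\|\Omega^0\mathcal E^\top\|$ are $O_P(n^{-1/2})$. So (A.11) and (A.14) give

$$y:=\Omega\sum_ib(h_i)x_i=n_1(Ew+o_P(1))\,\Omega\theta+\Omega^0\mathcal E^\top v+\varrho,\qquad \|\varrho\|=o_P(n^{-1/4}).$$

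Using $\|\theta\|=O(n^{-1/4})$ and Step 2, we obtain

$$\theta^\top y=n_1Ew\;\theta^\top\Omega\theta+o_P(n^{-1/2}),\qquad \|y\|^2=n_1\|\Omega\|_F^2E(w^2R^2)+o_P(1).$$

The last quantity is of exact order one, since $w>0$. Consequently,

$$\frac{\theta^\top y}{\|y\|}=\sqrt{n_1f_b(\hat c)}\,\frac{\theta^\top\Omega\theta}{\|\Omega\|_F}+o_P(n^{-1/2}).$$

Finally, apply Lemma A.1 with $B=\Omega/\hat c$, for which $\tau=O_P(1/n)$ and $L=O_P(n^{-3/2})$. □

**Proof of Corollary 3.2** The Cauchy–Schwarz inequality gives $f_b(c)\le ER^{-2}$, with equality exactly when $w$ is proportional to $R^{-2}$, that is, to $(1-h)/h$. Writing $\kappa=E[hb(h)]/E(1-h)$, this means $b(h)+\kappa=k/h$ for a constant $k$. Multiplying by $h$ and taking expectations gives $\kappa=k$. Conversely, $b(h)=k(1/h-1)$ gives $\kappa=k$ and equality. This proves (i).

The variable $1/h$ is proportional to $1/h-1$ only if $R$ is constant. For nonconstant $R$, continuity then bounds $e_1-f_b(c)$ away from zero on compact sets of $c$. Also,

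$$\theta^\top\Omega\theta\ge\|\theta\|^4/\theta^\top\Omega^{-1}\theta,\qquad \theta^\top\Omega^{-1}\theta=O_P(n)\|\theta\|^2.$$

So the shift in Theorem 3.1 is of exact order one when $\sqrt n\|\theta\|^2$ is. This proves (ii).

For $b=1$ we may take $w=1/(1+cR^2)$. Then

$$\frac12\,\frac{d}{dc}\log f_b(c)=\frac{E(R^4w^3)}{E(R^2w^2)}-\frac{E(R^2w^2)}{Ew}\ge0$$

by the Cauchy–Schwarz inequality. The two limits in (iii) follow by dominated convergence. □
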